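# Repeated Squaring Proof of Asymptotic Exactness of Slack Variable Positivity Check over Hyper-Rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short, self-contained proof of Sato's theorem that a Linear Matrix Inequality (LMI) with Parameter-Dependent Slack Variables (PDSVs) certifies every scalar polynomial which is strictly positive over a hyper-rectangle, once the PDSVs are large enough. The original proof invokes Putinar's Positivstellensatz. We construct the certificate directly. After scaling, the polynomial minus a small constant equals $1-u$ with $|u|<1$ over the region. A high power $u^N$ has tiny Chebyshev coefficients, which certifies $1-u^N$, and the identity $2(1-p)=(1-p)^2+(1-p^2)$ halves the exponent until it reaches one. No representation theorem, separation argument or approximation kernel is used.

## I. INTRODUCTION

Many robustness questions in control ask whether a polynomial stays positive while each parameter ranges over an interval. Sato [1] proposed an LMI test for this question, based on structured PDSVs. His main result [1, Theorem 3] states that the test succeeds for every strictly positive polynomial when the monomial vector is long enough. The proof in [1] compares the test with the Sum-Of-Squares (SOS) approach and imports two results. One is a parametrization of Gram matrices due to Peaucelle and Sato [2]. The other, which carries the difficulty, is Putinar's Positivstellensatz [3] in the form given by Scherer and Hol [4].

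Several proofs of the Positivstellensatz are available. Those for general regions use spectral theory [3], the Gelfand–Naimark theorem [5], pure states of ordered groups [6], or Pólya's theorem [7]. For the hypercube, Baldi and Slot [8] pass through an effective version of Schmüdgen's theorem. The works closest to ours are those of Gribling, de Klerk and Vera [9], [10]. They observe that a polynomial with small Chebyshev coefficients can be absorbed into a certificate. They then approximate the given polynomial by an SOS polynomial, using a truncated Gaussian kernel in [9] and a renormalized squared Fejér kernel in [10]. Most of their effort goes into constructing and estimating these kernels. Optimal degree bounds have since been obtained from Stengle certificates and analytic SOS polynomials [11], and announced with machine-checked proofs in [12]. The papers [8]–[12] aim at convergence rates, which we do not try to match.

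In this paper, we show that Sato's theorem needs no approximation step. We apply the absorption of [9] to a high power of a single polynomial and then return to the first power by an exact identity. The ingredients are known. The absorption is Lemma 8 and Corollary 9 of [9], and is reproved below in two formulas. Playing the geometric decay of powers against a polynomial loss between norms is the idea of the spectral radius formula; related estimates occur in Newman's proof of Wiener's $1/f$ theorem [13] and in [10, Lemma 5]. Repeated squaring is the usual way of identifying norm and spectral radius in a $C^*$-algebra (compare [5]), and it has a dual form in the iterated Cauchy–Schwarz arguments of moment theory [14].

Our contribution is to combine these into a direct proof, which we have not seen elsewhere. It has two parts: first, a few lines of linear algebra convert an SOS certificate into PDSVs; second, the certificate is written down by repeated squaring. The only analytic facts required are the continuity of polynomials on a compact set, the formula for cosine coefficients, and the limit $N^k\rho^N\to0$ for $0\le\rho<1$.

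Throughout, $\langle X\rangle=X+X^T$. The sets of real symmetric and real skew-symmetric $n\times n$ matrices are $\mathcal S^n$ and $\mathcal Q^n$, and $X\ge0$ means that $X$ is positive semidefinite. For a multi-index $\alpha$ we write $\theta^\alpha=\theta_1^{\alpha_1}\cdots\theta_k^{\alpha_k}$, and $v_i$ is the $i$-th unit multi-index.

## II. PRELIMINARIES

This section fixes the problem and restates the test of [1] in multi-index notation.

### A. Problem Definition

Given $\delta_1,\dots,\delta_k\ge0$, let

$$
g_i(\theta)=\delta_i^2-\theta_i^2,\qquad \Omega=\{\theta\in\mathcal R^k: g_i(\theta)\ge0,\ i=1,\dots,k\}.
$$

The vector $\theta^{[2]}=[\theta_1^2\ \cdots\ \theta_k^2]^T$ then ranges over $\Omega^{[2]}=\prod_i[0,\delta_i^2]$.

*Problem 1:* Decide whether a real scalar polynomial $f(\theta)$ is strictly positive at every point of $\Omega$.

Let $\mathcal C$ be the set of polynomials

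$$
s_0+\sum_{j=1}^k g_js_j,\qquad s_0,\dots,s_k\ \text{SOS}.
$$

This set contains all squares. It is closed under addition and under multiplication by squares, and in particular by non-negative constants.

### B. PDSV Condition

Fix integers $m_i\ge2$ and put

$$
A=\{\alpha: 0\le\alpha_i\le m_i\ \text{for all } i\},\qquad A_i=\{\alpha\in A:\alpha_i<m_i\}.
$$

Let $\sigma=|A|$ and $\pi_i=|A_i|$. Denote the standard bases of $\mathcal R^\sigma$ and $\mathcal R^{\pi_i}$, in lexicographic order, by $(e_\alpha)_{\alpha\in A}$ and $(e^{(i)}_\alpha)_{\alpha\in A_i}$. The monomial vector is $\check\theta=\sum_{\alpha\in A}\theta^\alpha e_\alpha$, and $\hat f\in\mathcal S^\sigma$ is any matrix with $f=\check\theta^T\hat f\check\theta$.

Define $\Psi_i(\theta_i)=\theta_i\Psi_i^{[\infty]}+\Psi_i^{[0]}$ by

$$
\Psi_i^{[\infty]}e^{(i)}_\alpha=e_\alpha,\qquad \Psi_i^{[0]}e^{(i)}_\alpha=-e_{\alpha+v_i}\qquad(\alpha\in A_i). \tag{1}
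$$

These are the Kronecker product matrices of [1], written column by column. They satisfy $\check\theta^T\Psi_i(\theta_i)=0$.

The decision variables are $\varepsilon>0$, matrices $\hat M_i,\bar M_{ij}\in\mathcal Q^{\pi_i}$ and vectors $\hat l_i\in\mathcal R^\sigma$, where $i,j=1,\dots,k$. They determine

$$
M_i(\theta)=\Big(\hat M_i+\sum_{j=1}^k g_j(\theta)\bar M_{ij}\Big)\Psi_i^{[\infty]T}+\big(\theta_ie^{(i)}_0+e^{(i)}_{v_i}\big)\hat l_i^T,
$$

$$
L(\theta)=\hat f+\Big\langle\sum_{i=1}^k\Psi_i(\theta_i)M_i(\theta)\Big\rangle-\varepsilon e_0e_0^T .
$$

As shown below, $L$ depends only on $\theta^{[2]}$. The *PDSV condition*, which is (8)–(9) of [1], reads

$$
L(\theta)\ge0\quad\text{at every vertex of }\Omega^{[2]}. \tag{2}
$$

## III. MAIN RESULTS

We begin by rewriting $L$ in a form which makes the sufficiency of (2) evident. We then pass from membership in $\mathcal C$ to (2), and finally prove necessity. The new argument is the proof of Lemma 2, which is independent of the first two subsections.

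### A. Affine Form of PDSV Condition

For $X=(X_1,\dots,X_k)$ with $X_i\in\mathcal Q^{\pi_i}$, define the linear map

$$
K(X)=\sum_{i=1}^k\big\langle\Psi_i^{[0]}X_i\Psi_i^{[\infty]T}\big\rangle .
$$

Put $\hat g_j=\delta_j^2e_0-e_{2v_j}$, so that $g_j=\hat g_j^T\check\theta$. Skew-symmetry gives $\langle\Psi_i^{[\infty]}X_i\Psi_i^{[\infty]T}\rangle=0$, and (1) gives

$$
\Psi_i(\theta_i)\big(\theta_ie^{(i)}_0+e^{(i)}_{v_i}\big)=\theta_i^2e_0-e_{2v_i}=\hat g_i-g_i(\theta)e_0 .
$$

Therefore

$$
L(\theta)=G_0+\sum_{j=1}^kg_j(\theta)G_j, \tag{3}
$$

with the constant matrices

$$
\begin{aligned}
G_0&=\hat f-\varepsilon e_0e_0^T+\sum_{j=1}^k\langle\hat g_j\hat l_j^T\rangle+K(\hat M_1,\dots,\hat M_k),\\
G_j&=-\langle e_0\hat l_j^T\rangle+K(\bar M_{1j},\dots,\bar M_{kj}),\qquad j=1,\dots,k .
\end{aligned}\tag{4}
$$

*Theorem 1 ([1, Theorem 1]):* Condition (2) implies $f\ge\varepsilon$ over $\Omega$.

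*Proof:* By (3), $L$ is affine in $\theta^{[2]}$, so (2) extends by convexity to all $\theta\in\Omega$. Hence $f(\theta)-\varepsilon=\check\theta^TL(\theta)\check\theta\ge0$ there. ■

### B. Connection to SOS Certificates

The following fact goes back to [2]. We include a proof for completeness.

*Lemma 1:* If $Z\in\mathcal S^\sigma$ and $\check\theta^TZ\check\theta$ is the zero polynomial, then $Z$ lies in the range of $K$.

*Proof:* Write $E_{\alpha,\beta}=\langle e_\alpha e_\beta^T\rangle$. For $\alpha,\beta\in A_i$, take $X_i=e^{(i)}_\alpha e^{(i)T}_\beta-e^{(i)}_\beta e^{(i)T}_\alpha$ and set the other components of $X$ to zero. By (1),

$$
K(X)=E_{\alpha,\beta+v_i}-E_{\alpha+v_i,\beta}.
$$

Thus, modulo the range of $K$, a unit can be moved from one index of $E$ to the other whenever both indices remain in $A$. Any two pairs in $A\times A$ with the same sum are joined by such moves: change each coordinate monotonically. So the class of $E_{\alpha,\beta}$ depends only on $\alpha+\beta$.

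Now $2Z=\sum_{\alpha,\beta}Z_{\alpha\beta}E_{\alpha,\beta}$. For each $\gamma$, the sum $\sum_{\alpha+\beta=\gamma}Z_{\alpha\beta}$ vanishes, being the coefficient of $\theta^\gamma$ in $\check\theta^TZ\check\theta$. The class of $Z$ is therefore zero. ■

*Theorem 2:* Suppose that $\varepsilon>0$ and $f-\varepsilon=s_0+\sum_jg_js_j$, where $s_0,\dots,s_k$ are sums of squares of polynomials of degree at most $m_i/2$ in each $\theta_i$. Then (2) is feasible with this $\varepsilon$, for every choice of $\hat f$.

*Proof:* The degree assumption lets us write $s_j=\check\theta^TS_j\check\theta$ with $S_j\ge0$ for $j\ge0$, and also $s_j=-2\hat l_j^T\check\theta$ for $j\ge1$. With these $\hat l_j$, omit the $K$-terms in (4). What remains of $G_j$, $j\ge1$, has quadratic form $s_j$ in $\check\theta$. What remains of $G_0$ has quadratic form $f-\varepsilon-\sum_jg_js_j=s_0$.

By Lemma 1, the $K$-terms, whose arguments are independent of one another, can be chosen so that $G_j=S_j$ for all $j\ge0$. Then (3) gives $L(\theta)\ge0$ throughout $\Omega$. ■

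*Remark 1:* The SOS conditions (6) and (7) of [1] are exactly $G_0\ge0$ and $G_j\ge0$, with the vectors $\hat h_j$ used there equal to $-\hat l_j$. So (3) also contains the comparison result [1, Theorem 2].

### C. Necessity of PDSV Condition

We now come to the main theorem.

*Theorem 3 ([1, Theorem 3]):* Let $\delta_1,\dots,\delta_k\ge0$, and let $f$ be strictly positive over $\Omega$. Then there are $\varepsilon>0$ and an integer $m_*\ge2$ with the following property. Whenever all $m_i\ge m_*$, and for every $\hat f$ representing $f$, there exist $\hat M_i,\bar M_{ij}\in\mathcal Q^{\pi_i}$ and $\hat l_i\in\mathcal R^\sigma$ satisfying (2).

The proof rests on the hyper-rectangle case of Putinar's theorem, which we establish from scratch.

*Lemma 2:* If $f$ is strictly positive over $\Omega$, then $f-\varepsilon\in\mathcal C$ for some $\varepsilon>0$.

*Proof:* The identity $2(1\pm p)=(1\pm p)^2+(1-p^2)$ shows that, for every polynomial $p$,

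$$
1-p^2\in\mathcal C\ \Longrightarrow\ 1\pm p\in\mathcal C. \tag{5}
$$

Set $r_i=\delta_i$ if $\delta_i>0$. If $\delta_i=0$, take $r_i>0$ so small that $f$ is still positive over $B=\prod_i[-r_i,r_i]$. With $x_i=\theta_i/r_i$, we have $1-x_i^2=r_i^{-2}(g_i+r_i^2-\delta_i^2)\in\mathcal C$.

*Step 1 (Chebyshev products).* Let $T_a$ and $U_{a-1}$ be the Chebyshev polynomials, defined by $T_a(\cos\phi)=\cos a\phi$ and $U_{a-1}(\cos\phi)\sin\phi=\sin a\phi$. Then $1-T_a(t)^2=(1-t^2)U_{a-1}(t)^2$. For $\tau_\alpha=\prod_iT_{\alpha_i}(x_i)$, telescoping gives

$$
1-\tau_\alpha^2=\sum_{i=1}^k(1-x_i^2)\Big(U_{\alpha_i-1}(x_i)\prod_{j<i}T_{\alpha_j}(x_j)\Big)^2\in\mathcal C. \tag{6}
$$

By (5), $1\pm\tau_\alpha\in\mathcal C$.

*Step 2 (a high power).* Choose $\varepsilon,\lambda>0$ such that $0<f-\varepsilon<2\lambda$ over $B$, and put

$$
u=1-\frac{f-\varepsilon}{\lambda},\qquad \rho=\max_B|u|<1 .
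$$

Let $d\ge1$ bound the degree of $f$ in each indeterminate, and expand

$$
u^N=\sum_{\alpha\in\{0,\dots,Nd\}^k}c_\alpha\tau_\alpha .
$$

Under the substitution $x_i=\cos\phi_i$ this is a finite cosine series. So $c_\alpha$ is $2^\nu$ times the mean of $u^N\prod_i\cos\alpha_i\phi_i$ over a period, where $\nu\le k$ is the number of non-zero $\alpha_i$. Hence $|c_\alpha|\le2^k\rho^N$, and

$$
\sum_\alpha|c_\alpha|\le2^k(Nd+1)^k\rho^N\longrightarrow0\qquad(N\to\infty). \tag{7}
$$

Fix $N=2^n$ for which $\sum_\alpha|c_\alpha|\le1$. By Step 1,

$$
1-u^N=\Big(1-\sum_\alpha|c_\alpha|\Big)+\sum_\alpha|c_\alpha|\big(1-\operatorname{sgn}(c_\alpha)\tau_\alpha\big)\in\mathcal C. \tag{8}
$$

*Step 3 (halving the exponent).* Apply (5) successively to $p=u^{N/2},u^{N/4},\dots,u$. This gives $1-u\in\mathcal C$, and so $f-\varepsilon=\lambda(1-u)\in\mathcal C$. ■

*Proof of Theorem 3:* Take the representation of $f-\varepsilon$ given by Lemma 2. Let $m_*\ge2$ be at least twice the degree, in each indeterminate, of every polynomial that is squared in it. Theorem 2 then applies whenever all $m_i\ge m_*$. ■

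*Remark 2:* Unwinding Step 3 gives the certificate in closed form:

$$
f-\varepsilon=\lambda\sum_{j=0}^{n-1}2^{-j-1}\big(1-u^{2^j}\big)^2+\frac{\lambda}{N}\big(1-u^N\big), \tag{9}
$$

where the last term is expanded by (8), (5) and (6). Every polynomial squared here has degree at most $Nd$ in each indeterminate. Consequently $m_*=2Nd$ is admissible for any power of two $N$ with $\sum_\alpha|c_\alpha|\le1$, and in particular for any with $2^k(Nd+1)^k\rho^N\le1$. This size is not claimed to be optimal.

## IV. NUMERICAL EXAMPLE

The construction can be followed by hand for

$$
f(\theta)=2+(1-\theta_1)(1-\theta_2),\qquad \Omega=[-1,1]^2 .
$$

Take $\varepsilon=1$ and $\lambda=3$, so that

$$
u=\tfrac13(1+\theta_1+\theta_2-\theta_1\theta_2),\qquad \rho=\tfrac23 .
$$

The absolute values of the Chebyshev coefficients of $u$ add up to $4/3$, so $N=1$ is not enough. For $N=2$,

$$
36u^2=9+3\tau_{20}+3\tau_{02}+\tau_{22}+4\tau_{10}+4\tau_{01}-4\tau_{12}-4\tau_{21},
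$$

and the sum drops to $32/36$. Formula (9) becomes

$$
\begin{aligned}
f-1=\tfrac32(1-u)^2+\tfrac1{24}\big[\,&4+3(1-\tau_{20})+3(1-\tau_{02})+(1-\tau_{22})\\
&+4(1-\tau_{10})+4(1-\tau_{01})+4(1+\tau_{12})+4(1+\tau_{21})\,\big].
\end{aligned}
$$

Each term belongs to $\mathcal C$ by Step 1. By Remark 2, condition (2) is feasible with $\varepsilon=1$ for all $m_1,m_2\ge4$.

## V. CONCLUSIONS

We have reproved, under the original hypotheses, that Sato's PDSV condition with sufficiently large slack variables is necessary and sufficient for strict positivity of a scalar polynomial over a hyper-rectangle. The appeal to the Positivstellensatz is replaced by the telescoping sum (6), the coefficient estimate (7), and repeated use of the implication (5). The same argument yields an explicit certificate and an explicit admissible size for the PDSVs.
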